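\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dc}{d^{\circ}}
\newcommand{\Dc}{D^{\circ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

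\begin{document}

\title{Nonnegative Systems from a Single Experiment:\\
A $\log^2 n$ Law for the Full Order I-Divergence Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum I-divergence fit of a nonnegative impulse response with $n$ free coefficients to one noisy input/output record of length $n$. No order is selected and no penalty is used. For independent positive inputs we show that the fit is consistent, also for systems of infinite order, and attains the minimax rate on all $\ell_p$ balls with $0<p\le1$. We then determine its first order behavior, with exact constants. In particular, if the impulse response decays like $r^k$, the input has mean $\mu$ and variance $\sigma^2$, and the noise is multiplicative with a smooth density, then the number of nonzero fitted coefficients is asymptotic to
$\big(\frac{\sigma^2}{4\mu^2}+\frac1{\log(1/r)}\big)\log^2n$,
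whatever the level and the distribution of the noise. The corresponding law is given for polynomial decay.
\end{abstract}

\section{Introduction}

The nonparametric identification of a linear system normally involves a device that limits the complexity of the fit, either a truncation order, as in \cite{gold}, or a penalty, as in \cite{ks} for positive systems. The method of Finesso and Spreij \cite{fs15} has neither. It fits as many nonnegative coefficients as there are observation times, by minimizing Csisz\'ar's I-divergence. Its statistical analysis in \cite{fs15} keeps the horizon fixed and lets the number of experiments grow. To treat long records, the sequel \cite{fs19} fixes the order, and regards a growing horizon as not meaningful otherwise. There is good reason for this view: with one experiment and no sign constraint, the full order model reproduces the noisy output exactly.

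The purpose of this paper is to show that the sign constraint changes the picture, and that the original method has a precise large sample theory for a single experiment. We first prove consistency and optimal rates. Our main results, Theorems~\ref{thm:sharp} and~\ref{thm:count}, then give asymptotic formulas for the fit, its error, and its number of nonzero coefficients. It was observed in \cite{fs15} that the minimizer typically lies on the boundary of the orthant. We find the dimension of the face on which it lies. For a system with finite impulse response, for example, that dimension is
\[
(1+o_P(1))\,\frac{\sigma^2}{4\mu^2}\,\log^2 n .
\]
The constant depends only on the coefficient of variation of the input.

That sign constraints can take the place of a penalty was shown for least squares by Slawski and Hein \cite{sh} and by Meinshausen \cite{mein}. These are the closest earlier works, and Lemma~\ref{lem:self} adapts their idea. Their bounds hold up to constants, under a margin condition that fails for causal convolutions (Remark~\ref{rem:margin}). Exact results are available for special designs: see \cite{sh} for the number of nonzero coefficients under exact equicorrelation, and \cite{han} for the risk under independent Gaussian regressors. A related phenomenon is the small number of atoms of the nonparametric maximum likelihood estimator of a mixture \cite{pw,hsw}. In the present problem the constants come from an interplay between the extremes of the input/noise correlations and the monotonicity of the step response. To pass from the error to the number of coefficients we follow the degrees of freedom approach of \cite{mw}, in the second order form of Bellec and Zhang \cite{bz}.

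Throughout, the inputs are independent, bounded, and bounded away from zero. The results on the error cover both Poisson and multiplicative noise. The count of the coefficients is proved for multiplicative noise only.

Section~\ref{sec:problem} describes the model and collects two basic inequalities. Consistency and rates are the subject of Section~\ref{sec:cons}. In Section~\ref{sec:quad} we replace the criterion by a quadratic one and construct an approximate solution. Section~\ref{sec:asym} shows that the fit is close to this solution, and Section~\ref{sec:boundary} counts its nonzero coefficients.

\section{Problem statement and preliminary results}\label{sec:problem}

The data are an input $U=(U_0,\dots,U_N)^\top$ and an output $Y=(Y_0,\dots,Y_N)^\top$. We put
\[
n=N+1\ge3,\qquad \ell=\log n,\qquad n_k=n-k,
\]
so that $n_k$ is the number of outputs affected by lag $k$. Times and lags range over $0,\dots,N$ unless stated otherwise. For $h\in\rr^n$ let $(T(h)U)_t=\sum_{k\le t}h_kU_{t-k}$, and let $\ii(y\|y')=\sum_t(y_t\log(y_t/y'_t)-y_t+y'_t)$. The problem of \cite{fs15}, for one experiment, is the following.

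\begin{problem}\label{prob}
Minimize $F(h)=\ii(Y\|T(h)U)$ over $\ch=\rr^n_+$.
\end{problem}

\begin{cond}\label{c:input}
The $U_t$, $t\ge0$, are i.i.d.\ with values in $[a,b]\subset(0,\infty)$, mean $\mu$ and variance $\sigma^2>0$. The true impulse response $h^*=(h^*_k)_{k\ge0}$ is nonnegative, $h_0^*>0$, and $|h^*|_1=\sum_{k=0}^\infty h_k^*<\infty$.
\end{cond}

We also write $h^*$ for the vector of the first $n$ coefficients. The noiseless output $\lambda=T(h^*)U$ has entries in $\Lambda=[ah_0^*,b|h^*|_1]$. Let $\lambda_\infty=\sum_{k=0}^\infty h_k^*U_k$ and $X_t=U_t-\mu$.

\begin{definition}
A sequence $\eta=(\eta_t)$ is a \emph{noise} if, given the input, the $\eta_t$ are independent and centered, and $\ee[|\eta_t|^q\mid U]\le C_q$ for all $t$ and $q\ge1$, with constants $C_q$. It is \emph{regular} if moreover $\ee[\eta_t^2\mid U]=v(\lambda_t)$, where $v$ is Lipschitz on $\Lambda$ and the \emph{mean variance} $\bar v=\ee v(\lambda_\infty)$ is positive.
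\end{definition}

\begin{cond}\label{c:output}
$Y_t=\lambda_t(1+e_t)\ge0$, where $e$ is a noise.
\end{cond}

Conditions~\ref{c:input} and~\ref{c:output} are assumed throughout. They cover the model $Y_t=\lambda_t\delta_t$ of \cite{fs15}, where the $\delta_t$ are i.i.d.\ with mean one and independent of $U$, provided $\delta_t$ has all moments. They also cover Poisson outputs with means $\lambda_t$, for which $v(\lambda)=1/\lambda$. A noise remains a noise when its terms are multiplied by uniformly bounded functions of $U$.

The convex function $F$ is lower semicontinuous and coercive, so Problem~\ref{prob} has a solution. Until Section~\ref{sec:boundary}, $\hat h\in\ch$ is any estimator with
\begin{equation}\label{eq:near}
F(\hat h)\le\min_{\ch}F+1 .
\end{equation}

\begin{remark}
Start the algorithm of \cite{fs15} at the center of its invariant simplex. Summing the inequality that proves its monotonicity lemma shows that after $j$ steps the criterion exceeds its minimum by at most $j^{-1}\ell\sum_tY_t$; see also \cite{zhao}. Hence all iterates with $j\ge\ell\sum_tY_t$ satisfy \eqref{eq:near}. No early stopping is involved.
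\end{remark}

\begin{convention}
The letters $c,C$ denote positive constants. The letter $\Gamma$ denotes a random variable $\ge1$ each of whose moments is bounded uniformly in $n$. All three may change from line to line. Sums and products of variables of type $\Gamma$ are again of type $\Gamma$.
\end{convention}

For $d\in\rr^n$ we write $x(d)=T(d)U$, $D_t=\sum_{k\le t}d_k$, and $d_k^\pm$ for positive and negative parts. Similarly, $H_t=\sum_{k\le t}h_k$ is the step response of $h$. We call $d$ \emph{feasible} if $h^*+d\in\ch$, and we put $\hat d=\hat h-h^*$. With $\varphi(y)=y-\log(1+y)$,
\begin{equation}\label{eq:gain}
F(h^*)-F(h^*+d)=\ip{e}{x(d)}-\sum_tY_t\,\varphi\big(x_t(d)/\lambda_t\big).
\end{equation}
For a Lipschitz function $w$ on $\Lambda$ define the bilinear form
\[
Q_w(d,d')=\sum_t\ee\big[w(\lambda_t)x_t(d)x_t(d')\big],\qquad Q_w(d)=Q_w(d,d).
\]
This form is deterministic: random arguments are substituted after the expectation has been taken. For $w=1$ it is
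\[
Q(d)=\sigma^2\sum_kn_kd_k^2+\mu^2\sum_tD_t^2 ,
\]
and $cQ\le Q_w\le CQ$ if $w$ is positive. Finally, let
\[
W(d)=\sum_k\sqrt{n_k\ell}\,|d_k|,\qquad
R=\ell^2+\sum_k\min\{\ell,\;h_k^*\sqrt{n\ell}\}.
\]
Note that $\ell^2\le R\le C\sqrt{n\ell}$. The first lemma shows how nonnegativity controls the weighted $\ell_1$ norm $W$.

\begin{lemma}\label{lem:self}
Every feasible $d$ satisfies $W(d)\le C\big(\sqrt{RQ(d)}+R\big)$.
\end{lemma}

\begin{proof}
Use $|d_k|=d_k+2d_k^-$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:abel}
\sum_k\sqrt{n_k}\,d_k=\sum_t\big(\sqrt{n_t}-\sqrt{n_t-1}\big)D_t\le C\sqrt{\ell\,Q(d)} .
\end{equation}
It remains to bound $\sum_k\sqrt{n_k\ell}\,d_k^-$. Since $d_k^-\le h_k^*$, the lags with $h_k^*\sqrt{n\ell}\le\ell$ contribute at most $R$. There are at most $R/\ell$ other lags, and by Cauchy--Schwarz they contribute at most $C\sqrt{RQ(d)}$.
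\end{proof}

\begin{remark}\label{rem:margin}
For the nonnegative vector $d$ with $D_t=n_t^{-1/2}$, the left side of \eqref{eq:abel} is at least $\ell/2$, while $\sum_tx_t(d)^2\le C\ell$. The convex hull of the normalized shifts of $U$ therefore comes within $C\ell^{-1/2}$ of the origin. Condition~1 of \cite{sh} requires this distance to stay bounded below.
\end{remark}

\begin{lemma}\label{lem:conc}
Let $\eta$ be a noise and $w$ a Lipschitz function on $\Lambda$. Simultaneously for all $k\le l$, and for $\pi_t$ equal to any of $U_{t-l}$, $X_{t-l}$, $U_{t-k}U_{t-l}$, $X_{t-k}X_{t-l}$,
\begin{equation}\label{eq:entry}
\Big|\sum_{t\ge l}\eta_t\pi_t\Big|+\Big|\sum_{t\ge l}\big(w(\lambda_t)\pi_t-\ee w(\lambda_t)\pi_t\big)\Big|\le\Gamma\sqrt{n_l\ell}.
\end{equation}
Consequently, simultaneously for all $d\in\rr^n$,
\begin{gather}
|\ip{\eta}{x(d)}|\le\Gamma W(d),\label{eq:lin}\\
\Big|\sum_t(w(\lambda_t)+\eta_t)x_t(d)^2-Q_w(d)\Big|
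\le\Gamma\sum_l\sqrt{n_l\ell}\,|d_l|\sum_{k\le l}|d_k|\le\Gamma|d|_1W(d).\label{eq:gram}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $U$. The centered average of the last $n_l$ variables $\eta_t^2$ has $q$-th absolute moment $O(n_l^{-q/2})$, which is summable over $l$ for $q>2$. Hence
\begin{equation}\label{eq:avg}
\max_l\frac1{n_l}\sum_{t\ge l}(1+\eta_t^2)\le\Gamma .
\end{equation}
As in \cite{bt}, the inequality $\exp(y-y^2/2)\le1+y+y^2/2$ gives $\ee\exp(\xi-\xi^2/2-\ee\xi^2/2)\le1$ for centered $\xi$. Apply this to $\xi=\pm\sqrt{\ell/n_l}\,\eta_t\pi_t$, multiply over $t$, and use Markov's inequality. Outside an event of probability $2n^{-y}$, the first sum in \eqref{eq:entry} is then at most $(C\Gamma+y)\sqrt{n_l\ell}$ in absolute value, with $\Gamma$ as in \eqref{eq:avg}.

A change of $U_i$ alters the second sum by at most
\[
c_i=C\Big(\sum_{t\ge \max(l,i)}h^*_{t-i}+\one_{\{l\le i+k\le N\}}+\one_{\{i+l\le N\}}\Big).
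\]
We have $c_i\le C$ and $\sum_ic_i\le Cn_l$. By McDiarmid's inequality the second sum exceeds $y\sqrt{n_l\ell}$ in absolute value with probability at most $2n^{-cy^2}$. A union bound over $k,l$, for all large $y$, proves \eqref{eq:entry}. The other two bounds follow by expanding $x_t(d)$ and $x_t(d)^2$.
\end{proof}

\section{Consistency}\label{sec:cons}

We compare $\hat h$ with the vector $h'\in\ch$ whose step response is $H'_t=\min(\hat H_t,M)$, for a level $M>0$. Put $\lambda'=T(h')U$. We have $h'\le\hat h$, and $h'_k<\hat h_k$ implies $H'_t=M$ for all $t\ge k$. By \eqref{eq:near} and convexity,
\begin{equation}\label{eq:trunc}
1\ge F(\hat h)-F(h')\ge\sum_{k:\,h'_k<\hat h_k}(\hat h_k-h'_k)\sum_{t\ge k}\Big(1-\frac{Y_t}{\lambda'_t}\Big)U_{t-k}.
\end{equation}

\begin{lemma}\label{lem:mass}
$|\hat h|_1\le\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:avg} there is a variable $\Gamma_0$ of type $\Gamma$ with $\sum_{t\ge k}Y_t\le\Gamma_0n_k$ for all $k$. Take $M=2b\Gamma_0/a^2$. In \eqref{eq:trunc} we have $\lambda_t'\ge aM$, so each inner sum is at least $an_k-b\Gamma_0n_k/(aM)\ge a/2$. Thus $|\hat h|_1\le M+2/a$.
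\end{proof}

\begin{theorem}\label{thm:cons}
(i) We have $Q(\hat d)+W(\hat d)\le\Gamma R$. In particular,
\begin{equation}\label{eq:risk}
\ee\sum_k\Big(1-\frac kn\Big)(\hat h_k-h_k^*)^2\le\frac{CR}n .
\end{equation}
The constants depend only on the law of $U_0$, the moment bounds of $e$, a lower bound for $h_0^*$, and an upper bound for $|h^*|_1$.

(ii) If $j_n\to\infty$, however slowly, then $\sum_{k\le N-j_n}|\hat h_k-h_k^*|\to0$ in probability.
\end{theorem}

\begin{proof}
(i) Write $x=x(\hat d)$. By \eqref{eq:near}, \eqref{eq:gain} and \eqref{eq:lin}, $\sum_tY_t\varphi(x_t/\lambda_t)\le\Gamma W(\hat d)+1$. We have $\varphi(y)\ge y^2/(2+2y^+)$, and $\max_t|x_t|\le\Gamma$ by Lemma~\ref{lem:mass}. Hence $\sum_tY_tx_t^2\le\Gamma(W(\hat d)+1)$. Now \eqref{eq:gram}, with $w(\lambda)=\lambda$ and $\eta_t=\lambda_te_t$, and Lemma~\ref{lem:self} give
\[
Q(\hat d)\le\Gamma(W(\hat d)+1)\le\Gamma\Big(\sqrt{RQ(\hat d)}+R\Big).
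\]
This bounds $Q(\hat d)$, and then $W(\hat d)$, by $\Gamma R$.

(ii) By (i), $\hat d_k\to0$ in probability for each fixed $k$. Since $\hat d_k^-\le h_k^*$, also $\sum_k\hat d_k^-\to0$ in probability. Fix $\eps>0$, take $M=|h^*|_1+\eps$, and put $d'=h'-h^*$. For fixed $k$ we have $h'_k=\hat h_k$ with probability tending to one, so $\sum_k(d'_k)^-\to0$ in probability as well. Whenever $H'_t=M$,
\[
\lambda'_t-\lambda_t\ge a\eps-b\sum_k(d'_k)^- .
\]
There is thus a constant $\eps'>0$ such that, with probability tending to one, $\lambda'_t\ge(1+\eps')\lambda_t$ for all $t$ that occur in \eqref{eq:trunc}. The inner sum there is then at least $(\eps'an_k-Z_k)/(1+\eps')$, where $Z_k=\sum_{t\ge k}e_tU_{t-k}$. Fourth moments give
\[
\sum_k\pp\big(Z_k>\eps'an_k/2+y\big)\le C\sum_k\frac{n_k^2}{(n_k+y)^4}\le \frac Cy ,
\]
so $\max_k(Z_k-\eps'an_k/2)^+=O_P(1)$. From \eqref{eq:trunc} and Lemma~\ref{lem:mass} we conclude that
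\[
\sum_t(\hat H_t-M)^+=\sum_kn_k(\hat h_k-h'_k)=O_P(1).
\]
We may assume $j_n\le n/2$. For $t=N-j_n$, monotonicity of $\hat H$ gives $\hat H_t\le M+O_P(1/j_n)$, while $H_t^*\to|h^*|_1$. Therefore $\sum_{k\le t}|\hat d_k|=\hat H_t-H_t^*+2\sum_{k\le t}\hat d_k^-\le\eps+o_P(1)$.
\end{proof}

The last few lags have to be left out in (ii). For the exact minimizer, the Kuhn--Tucker condition at lag $N$ gives $(T(\hat h)U)_N\ge Y_N$, and hence $b|\hat d|_1\ge\lambda_Ne_N$.

\begin{corollary}
Let the outputs be Poisson, or let the noise be multiplicative with a fixed gamma or lognormal law. For $0<p\le1$, the maximum of the risk in \eqref{eq:risk} over $\{h^*\ge0:h_0^*=1,\ \sum_{k\ge1}(h_k^*)^p\le1\}$ is at most $C(\ell/n)^{1-p/2}$. For large $n$, every estimator has maximal risk at least $c(\ell/n)^{1-p/2}$.
\end{corollary}

\begin{proof}
The upper bound follows from $\min(1,y)\le y^p$, which gives $R\le\ell^2+\ell+\ell(n/\ell)^{p/2}$.

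For the lower bound, take $s=\lfloor(n/\ell)^{p/2}\rfloor$ disjoint intervals of $B=\lfloor n/(2s)\rfloor$ lags in $[1,n/2]$. Consider responses with $h_0=1$, one coefficient $\eps\sqrt{\ell/n}$ in each interval, and zeros elsewhere. They belong to the class if $\eps\le1$. A greedy choice yields at least $B^s/(2^sB^{s/2})\ge \exp(cs\ell)$ of them that differ pairwise in at least $s/2$ intervals. The difference $d$ of two of these has $|D_t|\le\eps\sqrt{\ell/n}$. The Kullback--Leibler divergence between the laws of the data is therefore at most $CQ(d)\le C\eps^2s\ell$, while $\sum_k(1-k/n)d_k^2\ge\eps^2s\ell/(2n)$. Fano's inequality, with $\eps$ small, completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:cons}(i) also applies to the approximation of nonlinear systems. Let $Y_t=\Phi_t(U)+\eta_t\ge0$, with $\eta$ a noise, $c\le\Phi_t\le C$, and $|\Phi_t(u)-\Phi_t(u')|\le\sum_{k\le t}a_k|u_{t-k}-u'_{t-k}|$ for a summable sequence $(a_k)$. Let $h^*$ now minimize $\ee F$ over $\ch$, and suppose $c\le h_0^*\le|h^*|_1\le C$. With $e_t=Y_t/\lambda_t-1$, the proof of Lemma~\ref{lem:conc} gives $|Z_k-\ee Z_k|\le\Gamma\sqrt{n_k\ell}$, and optimality of $h^*$ gives $\sum_kd_k\ee Z_k\le0$ for feasible $d$. Hence $\ip e{x(\hat d)}\le\Gamma W(\hat d)$. Since $\sum_tY_tx_t^2\ge\sum_t(c+\eta_t)x_t^2$, the rest of the proof goes through with $w=c$.
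\end{remark}

\section{Quadratic version of Problem~\ref{prob}}\label{sec:quad}

In this section and the next, $h^*$ is fixed and the following condition holds.

\begin{cond}\label{c:sharp}
The noise $e$ is regular, with mean variance $\kappa$. The limit $\alpha=\lim_{k\to\infty}\log(1/h_k^*)/\log k$ exists and lies in $(1,\infty]$.
\end{cond}

The case $\alpha=\infty$ includes finite impulse responses and all stable rational systems. We introduce
\begin{gather*}
\omega=\ee\frac1{\lambda_\infty},\qquad \beta=1-\frac1\alpha,\qquad z=\sqrt{2\beta\ell},\qquad
\theta=\frac{z\sqrt\kappa}{\omega\sigma\sqrt n},\\
c_*=\frac{\sigma\sqrt\kappa}{\omega\mu^2},\qquad \gamma(y)=\sqrt{\frac{\log y}{2y}},\qquad g_t=\gamma(n_t).
\end{gather*}
The results will be expressed in terms of
\begin{equation}\label{eq:K}
K=\frac{\sigma^2\ell^2}{4\mu^2}+z^2\sum_k\min\Big(1,\frac{h^*_k}\theta\Big),\qquad
K'=\frac{\sigma^2\ell^2}{4\mu^2}+z^2\sum_k\min\Big(1,\frac{h^*_k}\theta\Big)^2 .
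\end{equation}
Clearly $cR\le K\le CR$. Let $G_k=\sum_{t\ge k}g_t$. Comparison with integrals shows that $\sum_tg_t^2\sim\ell^2/4$, that $G_k\le C\sqrt{n_k\ell}$, and that $G_k\sim\sqrt{2n_k\log n_k}$ as $n_k\to\infty$. Furthermore,
\begin{equation}\label{eq:tail}
R=n^{1/(2\alpha)+o(1)},\qquad\sqrt{n\ell}\sum_{k>\sqrt n}h_k^*=o(R).
\end{equation}
For finite $\alpha$ this follows from $h_k^*=k^{-\alpha+o(1)}$: the second expression is $n^{1-\alpha/2+o(1)}$, and $1-\alpha/2<1/(2\alpha)$. For $\alpha=\infty$ use that $h_k^*$ decays faster than every power. In particular $R=o(\sqrt n)$.

Put $u_k=\min(1,h_k^*/\theta)$ for $k\le\sqrt n$, and $u_k=0$ otherwise. Then $\sum_ku_k\le CR/\ell$. By \eqref{eq:tail}, replacing the minima in \eqref{eq:K} by $u_k$ changes $K$ and $K'$ by $o(R)$.

\begin{definition}
A sequence of random feasible vectors $d$, indexed by $n$, is \emph{tame} if
\[
Q(d)=O_P(R),\qquad|d|_1=O_P(1),\qquad\sum_{k:\,n_k>\ell}|d_k|=o_P(1).
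\]
\end{definition}

Tame vectors may depend on the data in any way. They satisfy $W(d)=O_P(R)$ by Lemma~\ref{lem:self}, and $\hat d$ is tame by Theorem~\ref{thm:cons}.

\begin{lemma}\label{lem:taylor}
For tame $d$, Lipschitz $w$, and any noise $\eta$,
\[
\sum_t(w(\lambda_t)+\eta_t)\,\lambda_t^2\,\varphi\big(x_t(d)/\lambda_t\big)=\tfrac12Q_w(d)+o_P(R).
\]
\end{lemma}

\begin{proof}
Write $x=x(d)$. Splitting at $n_l=\ell$, we bound the middle expression in \eqref{eq:gram} by $o_P(1)W(d)+\Gamma\ell|d|_1^2=o_P(R)$. So it suffices to show that $\lambda_t^2\varphi(x_t/\lambda_t)$ can be replaced by $x_t^2/2$.

For $n_t>\ell$ we have $x_t=o_P(1)$ uniformly, and the total error is $o_P(1)\sum_t(1+|\eta_t|)x_t^2$. This last sum is $O_P(R)$, by \eqref{eq:gram} for the noise $|\eta_t|-\ee[|\eta_t|\mid U]$. For the at most $\ell$ remaining times, $\max_t|x_t|=O_P(1)$ and $\lambda_t+x_t\ge a(h_0^*+d_0)=ah_0^*+o_P(1)$. They contribute $O_P(\ell)=o_P(R)$.
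\end{proof}

Write $Q_*$ for $Q_w$ with $w(\lambda)=1/\lambda$. By \eqref{eq:gain} and Lemma~\ref{lem:taylor}, tame vectors satisfy
\begin{equation}\label{eq:quad}
F(h^*)-F(h^*+d)=\ip e{x(d)}-\tfrac12Q_*(d)+o_P(R).
\end{equation}
The linear term is governed by the largest of the correlations
\[
V_k=\sum_{t\ge k}\eta_tX_{t-k}
\]
for $\eta=e$. We keep $\eta$ general, because a different choice is needed in Section~\ref{sec:boundary}.

\begin{lemma}\label{lem:V}
Let $\eta$ be a regular noise with mean variance $\bar v$, and let $\mathcal K=\{k:k\ge\sqrt\ell,\ n_k\ge\ell^2\}$. On events determined by $U$, of probability tending to one, the following statements hold uniformly.

(i) For fixed $y>0$ and all $k\in\mathcal K$,
\[
\pp\big(V_k>\sigma\sqrt{2\bar vy\,n_k\log n_k}\;\big|\;U\big)\le n_k^{-y+o(1)}.
\]

(ii) Consider a family of intervals $I\subset\mathcal K$, and put $n_I=\max_{k\in I}n_k$. Suppose that, uniformly over the family, $|I|/n_I\to0$ and $\log|I|/\log n_I\to y>0$. With $\bar V_I=\sigma\sqrt{2\bar vy\,n_I\log n_I}$,
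\[
\ee\Big[\big|\max_{k\in I}V_k-\bar V_I\big|\;\Big|\;U\Big]=o(\bar V_I).
\]
\end{lemma}

\begin{proof}
Let $k\le l$ belong to $\mathcal K$, and let $t\ge l$. Deleting the lags $\ge\sqrt\ell$ from $\lambda_t$ changes it by $o(1)$ and makes it independent of $(X_{t-k},X_{t-l})$. Hence $\ee v(\lambda_t)X_{t-k}X_{t-l}=\sigma^2\bar v\one_{\{k=l\}}+o(1)$. Restrict to the event on which the second sums in \eqref{eq:entry}, for $w=v$, are all bounded by $\ell^{1/4}\sqrt{n_l\ell}$. On this event
\begin{equation}\label{eq:cov}
\operatorname{Cov}(V_k,V_l\mid U)=n_l\big(\sigma^2\bar v\one_{\{k=l\}}+o(1)\big).
\end{equation}
The rest of the proof is conditional on $U$.

(i) Replace $\eta_t$ by $\eta_t\one_{\{|\eta_t|\le n_k^{1/4}\}}$. This changes $V_k$ with probability smaller than any power of $1/n_k$. It changes the mean by $O(1)$ and does not increase the variance. Bernstein's inequality and \eqref{eq:cov} give the claim.

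(ii) For $\eps>0$ and large $n$, part (i) gives $\pp(\max_IV_k>(1+\eps)\bar V_I)\le n_I^{-y\eps}$. Moreover $\|\max_I|V_k|\,\|_q\le C_qn_I^{1/2+1/q}$ for all $q\ge2$. Taking $q$ large and using Cauchy--Schwarz, we obtain $\ee(\max_IV_k-\bar V_I)^+=o(\bar V_I)$.

It remains to show $\ee\max_IV_k\ge(1-o(1))\bar V_I$. We use Lindeberg's method with a smoothed maximum, as in \cite{chat}. The function $s^{-1}\log\sum_{k\in I}\exp(sV_k)$ is within $s^{-1}\log|I|$ of the maximum. Its third derivative with respect to any $\eta_t$ is bounded by $Cs^2$. Replace the $n_I$ variables $\eta_t$, one at a time, by independent centered Gaussians with the same variances. With $s=n_I^{-1/3}$, the expected maximum changes by at most $Cn_Is^2+2s^{-1}\log|I|=o(\sqrt{n_I})$. By \eqref{eq:cov}, the differences of distinct Gaussian variables have variance $(2+o(1))\sigma^2\bar vn_I$. The Sudakov--Fernique comparison with independent Gaussians bounds their expected maximum below by $(1-o(1))\sigma\sqrt{2\bar vn_I\log|I|}$.
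\end{proof}

The next proposition bounds the random linear term by the deterministic affine function
\begin{equation}\label{eq:Psi}
\Psi(d)=\sigma\sqrt\kappa\,\Big(\ip gD-z\sqrt n\sum_ku_kd_k+z\sqrt n\,\theta\sum_ku_k(1-u_k)\Big).
\end{equation}
Since $\sigma\sqrt\kappa\,z\sqrt n\,\theta=z^2\kappa/\omega$, we have $\Psi(0)=(\kappa/\omega)(K-K')+o(R)$.

\begin{proposition}\label{prop:upper}
For a regular noise $\eta$ with mean variance $\bar v$, and tame $d$,
\begin{align}
\ip\eta{x(d)}&=\sum_k(1-u_k)d_k^+V_k+o_P(R)\label{eq:reduce}\\
&\le\sqrt{\bar v/\kappa}\;\Psi(d)+o_P(R).\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
We have $\ip\eta{x(d)}=\sum_kd_k(V_k+\mu E_k)$ with $E_k=\sum_{t\ge k}\eta_t$. Doob's inequality in $L^4$ gives
\[
\pp\Big(\max_{2^i\le n_k<2^{i+1}}|E_k|>\eps\sqrt{2^i\ell}\Big)\le C\eps^{-4}\ell^{-2}.
\]
There are $O(\ell)$ values of $i$, so $\sum_k|d_kE_k|=o_P(1)W(d)=o_P(R)$.

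To prove \eqref{eq:reduce} it remains to show that $\sum_k(d_k^-+u_kd_k^+)|V_k|=o_P(R)$. We use $\ee V_k^2\le Cn_k$. For the lags with $h_k^*\le\theta$, bound $d_k^-$ by $h_k^*$. The sum of $h_k^*|V_k|$ over these lags has mean at most $C\sqrt n\,\theta R/\ell=o(R)$. The remaining terms are bounded by $\sum_kw_k|d_kV_k|$, with deterministic weights $w_k=u_k+\one_{\{h_k^*>\theta\}}$ that satisfy $\sum_kw_k^2\le CR/\ell$. By Cauchy--Schwarz this is at most
\[
C\sqrt{Q(d)}\,\Big(\sum_kw_k^2V_k^2/n_k\Big)^{1/2}=O_P(R/\sqrt\ell).
\]

For \eqref{eq:upper} we introduce lag dependent thresholds. Let $L=\lceil n\ell^{3/2}/R\rceil$, so that $L/n\to0$ and $L/\sqrt n\to\infty$, and put
\[
\tau_k=G_k-(1-\sqrt\beta)\sqrt{2n\ell}\,(1-k/L)^+ .
\]
For large $n$ we have $0\le\tau_k\le C\sqrt{n_k\ell}$. Uniformly, $\tau_k\ge(1-o(1))z\sqrt n$ for $k<L$, and $\tau_k\sim z\sqrt n$ for $k\le\sqrt n$. Fix $\eps>0$ and let $\Delta_k=(V_k-(1+\eps)\sigma\sqrt{\bar v}\,\tau_k)^+$. By \eqref{eq:entry}, $\Delta_k\le\Gamma\sqrt{n_k\ell}$. We claim that
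\begin{equation}\label{eq:Delta}
\sum_kd_k^+\Delta_k=o_P(R).
\end{equation}
There are three ranges of lags.
\begin{enumerate}
\item The lags with $n_k<\ell^2$ contribute at most $\Gamma|d|_1\ell^{3/2}=o_P(R)$.
\item For $k\ge L$ and $n_k\ge\ell^2$, Lemma~\ref{lem:V}(i) bounds the conditional probability of $\Delta_k>0$ by $n_k^{-1-\eps}$. With probability tending to one, all these $\Delta_k$ vanish.
\item By the same lemma, the number of $k<L$ with $\Delta_k>0$ is at most $1+\sqrt\ell+O_P(Ln^{-\beta(1+\eps)})$. This is $o_P(R/\ell)$, because $Ln^{-\beta}=Rn^{o(1)}$ by \eqref{eq:tail}. By Cauchy--Schwarz these lags contribute $\sqrt{Q(d)}\,o_P(\sqrt R)=o_P(R)$.
\end{enumerate}
This proves \eqref{eq:Delta}. Since $\sum_k\tau_k|d_k|=O_P(R)$ and $\eps$ is arbitrary,
\[
\ip\eta{x(d)}\le\sigma\sqrt{\bar v}\sum_k\tau_k(1-u_k)d_k^++o_P(R).
\]

Finally, substitute $(1-u_k)d_k^+=d_k-u_kd_k+(1-u_k)d_k^-$ and treat the three terms in turn. Summation by parts gives
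\[
\sum_k\tau_kd_k=\ip gD-(1-\sqrt\beta)\frac{\sqrt{2n\ell}}L\sum_{t<L}D_t ,
\]
and the last term is $O(\sqrt{Q(d)n\ell/L})=o_P(R)$. Next, $\sum_k\tau_ku_kd_k=z\sqrt n\sum_ku_kd_k+o(1)W(d)$. In the third term, the lags $k>\sqrt n$ contribute $o(R)$ by \eqref{eq:tail}. For the other lags, $\tau_k\sim z\sqrt n$ and $(1-u_k)d_k^-\le(1-u_k)h_k^*=\theta u_k(1-u_k)$. Comparison with \eqref{eq:Psi} gives \eqref{eq:upper}.
\end{proof}

We now construct a vector at which this bound is attained for $\eta=e$.

\begin{proposition}\label{prop:test}
There is a tame $\dc$, with $\dc_k=0$ for $k<\sqrt\ell$, such that
\begin{gather}
\sum_kn_k(\dc_k+\theta u_k)^2+\sum_t(\Dc_t-c_*g_t)^2=o(R),\label{eq:shape}\\
\Psi(\dc)=\frac\kappa\omega K+o(R),\qquad\ip e{x(\dc)}=\frac\kappa\omega K+o_P(R).\label{eq:attain}
\end{gather}
\end{proposition}

\begin{proof}
Take $\eta=e$. To \emph{place a mass} in an interval of lags will mean to assign it to the first lag of that interval at which $V_k$ is maximal. The vector $\dc$ is the sum of three parts, whose supports are disjoint for large $n$.

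The first part shrinks the true coefficients. Its entries are $-\theta u_k$ for $k\ge\sqrt\ell$. The total mass removed is $m^\circ=\theta\sum_{k\ge\sqrt\ell}u_k\le CR/\sqrt{n\ell}$. The lags $k<\sqrt\ell$ contribute $O(\ell^{3/2})$ to the first sum in \eqref{eq:shape}.

The second part restores this mass. Take $\lceil R\rceil$ consecutive intervals of $\lfloor n/R^2\rfloor=n^{\beta+o(1)}$ lags, starting at $\lfloor\sqrt n\rfloor+1$, and place $m^\circ/\lceil R\rceil$ in each. This contributes at most $n(m^\circ)^2/R\le CR/\ell$ to the first sum in \eqref{eq:shape}. The partial sums of the first two parts together are bounded by $m^\circ$ and vanish for $t>Cn/R$. The sum of their squares is therefore also at most $CR/\ell$.

The third part raises the step response near the end of the record. Let $\nu_i=\lceil\exp(\sqrt\ell+i/\ell)\rceil$ for $0\le i\le i_*$, where $i_*\le\ell^2$ is the largest index with $\nu_{i_*}\le n/2$. For $i<i_*$, place the mass
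\[
c_*\big(\gamma(\nu_i)-\gamma(\nu_{i+1})\big)\le C\gamma(\nu_i)/\ell
\]
in the interval $\{k:\nu_i<n_k\le\nu_{i+1}\}$. These masses contribute $O(i_*/\ell)=O(\ell)$ to the first sum in \eqref{eq:shape}. Let $D^{(3)}$ denote their partial sums. By telescoping,
\[
|D_t^{(3)}-c_*g_t|\le C\big(g_t/\ell+\sqrt{\ell/n}\big)\quad\text{if }n_t>\nu_0 ,
\]
and $0\le D_t^{(3)}\le c_*\gamma(\nu_0)$ otherwise. As $\sum_{n_t\le\nu_0}g_t^2=O(\ell)$, we get $\sum_t(D_t^{(3)}-c_*g_t)^2=O(\ell)$.

This proves \eqref{eq:shape}. It follows that $Q(\dc)=O(R)$. Since $\dc$ is feasible and $|\dc|_1\le2m^\circ+c_*\gamma(\nu_0)\to0$, it is tame. Inserting $\ip g{\Dc}=c_*\ell^2/4+o(R)$ and the entries of the first part in \eqref{eq:Psi} gives the value of $\Psi(\dc)$.

The positive entries of $\dc$ sit at lags with $u_k=0$. By \eqref{eq:reduce}, $\ip e{x(\dc)}$ is therefore, up to $o_P(R)$, the sum over all our intervals $I$ of the mass placed in $I$ times $\max_IV_k$. Lemma~\ref{lem:V}(ii) applies to the intervals of the second part with $y=\beta$, and gives $\bar V_I\sim\sigma\sqrt\kappa\,z\sqrt n$. It applies to those of the third part with $y=1$, and gives $\bar V_I\sim\sigma\sqrt\kappa\,G_k$ for $k\in I$. The masses are deterministic, so the errors in conditional mean can be added. We obtain
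\[
\ip e{x(\dc)}=\sigma\sqrt\kappa\,\big(z\sqrt n\,m^\circ+\ip g{D^{(3)}}\big)+o_P(R)
=\frac\kappa\omega\Big(z^2\sum_ku_k+\frac{\sigma^2\ell^2}{4\mu^2}\Big)+o_P(R),
\]
which is the remaining assertion.
\end{proof}

\section{Asymptotics}\label{sec:asym}

One more lemma is needed. It says that $\dc$ is an approximate stationary point of $\Psi-\frac12Q_*$.

\begin{lemma}\label{lem:stat}
For tame $d$, $\;Q_*(\dc,d)=\Psi(d)-\Psi(0)+o_P(R)$.
\end{lemma}

\begin{proof}
We first show that $Q_*(\dc,d)=\omega Q(\dc,d)+o_P(R)$. Fix $j$ and let $\sqrt\ell>j$. Only times $t>j$ contribute to either form. Put $\lambda_t^j=\sum_{k\le j}h_k^*U_{t-k}$ and $\xi_t=1/\lambda_t^j-\ee(1/\lambda_t^j)$. Then $|1/\lambda_t-\omega-\xi_t|\le\eps_j$, where $\eps_j=C\sum_{k=j+1}^\infty h_k^*$.

Let $d'$ be the restriction of $d$ to the lags $k\le j$. With $d$ and $\dc$ held fixed, the pair $(\xi_t,x_t(d'))$ is independent of $(x_t(\dc),x_t(d-d'))$. Hence
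\[
\ee[\xi_tx_t(\dc)x_t(d)]=\mu\Dc_t\,\ee[\xi_tx_t(d')],
\]
and consequently
\[
|Q_*(\dc,d)-\omega Q(\dc,d)|\le\eps_j\sqrt{Q(\dc)Q(d)}+C|d'|_1\sum_t|\Dc_t| .
\]
For fixed $j$ we have $|d'|_1=O_P(\sqrt{R/n})$. By \eqref{eq:shape}, $\sum_t|\Dc_t|\le c_*G_0+o(\sqrt{nR})=o(\sqrt{nR})$. Letting $n\to\infty$ and then $j\to\infty$ proves the claim.

By \eqref{eq:shape} and Cauchy--Schwarz,
\[
\omega Q(\dc,d)=\omega\mu^2c_*\ip gD-\omega\sigma^2\theta\sum_kn_ku_kd_k+o_P(R).
\]
Since $u_k=0$ for $k>\sqrt n$, we may replace $n_k$ by $n$ at a cost of $o(1)W(d)$. It remains to note that $\omega\mu^2c_*=\sigma\sqrt\kappa$ and $\omega\sigma^2\theta n=\sigma\sqrt\kappa\,z\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Under Conditions~\ref{c:input}, \ref{c:output} and~\ref{c:sharp}, every estimator with \eqref{eq:near} satisfies
\begin{equation}\label{eq:struct}
\sum_kn_k\big(\hat h_k-(h_k^*-\theta)^+\big)^2+\sum_t\big(\hat H_t-H_t^*-c_*g_t\big)^2=o_P(K).
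\end{equation}
Moreover,
\begin{align}
\ii\big(T(h^*)U\,\|\,T(\hat h)U\big)&=\frac\kappa{2\omega}\,K'+o_P(K),\label{eq:pred}\\
F(h^*)-F(\hat h)&=\frac\kappa{2\omega}\,(2K-K')+o_P(K).\label{eq:wilks}
\end{align}
\end{theorem}

\begin{proof}
We have $F(\hat h)\le F(h^*+\dc)+1$. Apply \eqref{eq:quad} to both sides and expand $Q_*$ around $\dc$. This gives
\[
\tfrac12Q_*(\hat d-\dc)\le\ip e{x(\hat d)}-\ip e{x(\dc)}-Q_*(\dc,\hat d-\dc)+o_P(R).
\]
By Lemma~\ref{lem:stat},
\begin{equation}\label{eq:diff}
Q_*(\dc,\hat d-\dc)=\Psi(\hat d)-\Psi(\dc)+o_P(R).
\end{equation}
Together with \eqref{eq:attain} and \eqref{eq:upper}, this yields
\[
0\le\tfrac12Q_*(\hat d-\dc)\le\ip e{x(\hat d)}-\Psi(\hat d)+o_P(R)\le o_P(R).
\]
Hence $Q(\hat d-\dc)=o_P(R)$, and $\ip e{x(\hat d)}=\Psi(\hat d)+o_P(R)$. By Cauchy--Schwarz the left side of \eqref{eq:diff} is $o_P(R)$, so that
\begin{equation}\label{eq:tight}
\Psi(\hat d)=\frac\kappa\omega K+o_P(R),\qquad\ip e{x(\hat d)}=\frac\kappa\omega K+o_P(R).
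\end{equation}

Now $\hat h_k-(h_k^*-\theta)^+=\hat d_k+\min(h_k^*,\theta)$, and $n\sum_{k>\sqrt n}\min(h_k^*,\theta)^2=o(R)$ by \eqref{eq:tail}. So \eqref{eq:struct} follows from \eqref{eq:shape}. Lemma~\ref{lem:stat} with $d=\dc$ gives $Q_*(\dc)=(\kappa/\omega)K'+o_P(R)$, and the same then holds for $Q_*(\hat d)$. The left side of \eqref{eq:pred} equals $\sum_t\lambda_t\varphi(x_t(\hat d)/\lambda_t)$, which is $\frac12Q_*(\hat d)+o_P(R)$ by Lemma~\ref{lem:taylor}. Finally, \eqref{eq:wilks} follows from \eqref{eq:quad} and \eqref{eq:tight}.
\end{proof}

To the accuracy of \eqref{eq:struct}, the fit applies a soft threshold $\theta$ to the true coefficients, and its step response exceeds the true one by $c_*\sqrt{\log n_t/(2n_t)}$. The threshold adjusts to the noise level and to the decay exponent $\alpha$, although neither enters the criterion.

\begin{example}\label{ex:geo}
Suppose $(h_k^*)^{1/k}\to r\in[0,1)$. Then $z^2=2\ell$, and both sums in \eqref{eq:K} equal $\ell/(2\log(1/r))+o(\ell)$. Here $1/\log(1/r)$ is read as $0$ if $r=0$. Hence
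\[
K\sim K'\sim\Big(\frac{\sigma^2}{4\mu^2}+\frac1{\log(1/r)}\Big)\log^2n .
\]
For Poisson outputs $\kappa=\omega$. By \eqref{eq:wilks}, twice the log likelihood ratio between $\hat h$ and $h^*$ is then asymptotic to this quantity, although $n$ parameters are fitted.
\end{example}

\begin{example}\label{ex:pow}
Suppose $h_k^*\sim c_0k^{-\alpha}$ with $1<\alpha<\infty$, and let $k_\theta=(c_0/\theta)^{1/\alpha}$. The two sums in \eqref{eq:K} are asymptotic to $\frac\alpha{\alpha-1}k_\theta$ and $\frac{2\alpha}{2\alpha-1}k_\theta$. Therefore
\[
K\sim2k_\theta\log n,\qquad K'\sim\frac{2\alpha-2}{2\alpha-1}\,K .
\]
\end{example}

\section{Boundary solutions}\label{sec:boundary}

We now count the nonzero coefficients in the multiplicative model of \cite{fs15}.

\begin{cond}\label{c:mult}
$Y_t=\lambda_t\delta_t$, where the $\delta_t$ are i.i.d., independent of $U$, and have mean one. The variable $\zeta_t=\log\delta_t$ has a positive $C^2$ density $f$. With $\rho=-f'/f$, the variables $\delta_t$, $\rho_t=\rho(\zeta_t)$ and $\rho'_t=\rho'(\zeta_t)$ have moments of all orders, and $\ee\delta_t^{-1/2}<\infty$.
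\end{cond}

This holds for lognormal noise, which is used in the experiments of \cite{fs19}, and for gamma noise with shape parameter larger than $1/2$. It implies that $\zeta_t$ has all moments and that $e_t=\delta_t-1$ is a regular noise. Integration by parts gives
\begin{equation}\label{eq:score}
\ee\rho_t=0,\qquad\ee\rho_te_t=1 .
\end{equation}

Since all $Y_t$ are positive, $F$ is strictly convex. From now on $\hat h$ is its exact minimizer. Put
\[
\hat\lambda=T(\hat h)U,\qquad\psi_t=\log(\hat\lambda_t/\lambda_t),\qquad\hat s=\#\{k:\hat h_k>0\}.
\]
Optimality under scaling gives $\sum_t\hat\lambda_t=\sum_tY_t$. The Kuhn--Tucker condition at lag $0$ gives $\sum_tU_tY_t/\hat\lambda_t\le\sum_tU_t$. Hence
\begin{equation}\label{eq:crude}
\frac{aY_t}{bn}\le\hat\lambda_t\le\sum_iY_i,\qquad|\psi_t|\le C\Big(\ell+|\zeta_t|+\sum_i\delta_i\Big).
\end{equation}

\begin{lemma}\label{lem:jac}
For fixed $U$, the map $\zeta\mapsto\psi$ is locally Lipschitz. Almost everywhere, its Jacobian $J=(\partial\psi_t/\partial\zeta_i)$ satisfies
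\[
\tr J=\tr J^2=\hat s,\qquad|J_{ti}|\le\sqrt{Y_i/Y_t}.
\]
\end{lemma}

\begin{proof}
Let $\hat\lambda'$ be the fitted output for other data $Y'$. Adding the variational inequalities for the two minimizers gives
\[
\sum_t\frac{Y_t(\hat\lambda'_t-\hat\lambda_t)^2}{\hat\lambda_t\hat\lambda'_t}
\le\sum_t\frac{(Y'_t-Y_t)(\hat\lambda'_t-\hat\lambda_t)}{\hat\lambda'_t}.
\]
In view of \eqref{eq:crude}, this proves the local Lipschitz property.

Fix a set $S$ of lags, and let $A$ be the matrix of the map $h\mapsto T(h)U$ restricted to $\rr^S$. It has full column rank. Where $\hat h$ has support $S$, it solves $A^\top(Y/(Ah)-\one)=0$, with componentwise division. By strict convexity this equation has at most one solution with $Ah>0$. By the implicit function theorem, that solution is smooth in $Y$ on an open set. At almost every point where the support is $S$, the derivative of $\hat h$ agrees with the derivative of this solution.

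Differentiating the equation, with $B=\diag(\sqrt{Y_t}/\hat\lambda_t)A$, we find
\[
J=\diag(Y)^{-1/2}\,B(B^\top B)^{-1}B^\top\,\diag(Y)^{1/2}.
\]
The middle factor is an orthogonal projection of rank $|S|$, and all three assertions follow.
\end{proof}

\begin{lemma}\label{lem:stein}
$\displaystyle\ee\Big(\sum_t\rho_t\psi_t-\hat s\Big)^2=\ee\sum_t\rho'_t\psi_t^2+\ee\hat s$.
\end{lemma}

\begin{proof}
Condition on $U$. The second order Stein formula \cite[Eq.~(2.15)]{bz} states that a smooth, compactly supported map $\phi:\rr^n\to\rr^n$ with Jacobian $J_\phi$, evaluated at $\zeta$, satisfies
\[
\ee\Big(\sum_t\rho_t\phi_t-\tr J_\phi\Big)^2=\ee\Big(\sum_t\rho'_t\phi_t^2+\tr J_\phi^2\Big).
\]
By mollification it holds for compactly supported Lipschitz maps. Take $\phi=\chi_j\psi$, where $\chi_j(\zeta)=\chi(\zeta/j)$ and $\chi$ is a smooth cutoff equal to one near the origin. By Lemma~\ref{lem:jac},
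\[
\tr J_\phi=\chi_j\hat s+\ip{\nabla\chi_j}\psi,\qquad
\tr J_\phi^2=\chi_j^2\hat s+2\chi_j\ip{\nabla\chi_j}{J\psi}+\ip{\nabla\chi_j}\psi^2 .
\]
By \eqref{eq:crude}, $\psi$ has all moments. Each $J_{ti}\psi_i$ is integrable: for $t=i$ because $|J_{tt}|\le1$, and for $t\ne i$ by \eqref{eq:crude}, independence, and $\ee\delta_t^{-1/2}<\infty$. Since $|\nabla\chi_j|\le C/j$, dominated convergence as $j\to\infty$ gives the result.
\end{proof}

\begin{theorem}\label{thm:count}
Under Conditions~\ref{c:input} and~\ref{c:mult}, $\ee\hat s^2\le CR^2$. If Condition~\ref{c:sharp} holds as well, then
\[
\hat s/K\to1\quad\text{in probability and in mean.}
\]
In particular, if $(h_k^*)^{1/k}\to r\in[0,1)$, then in the same senses
\[
\frac{\hat s}{\log^2n}\to\frac{\sigma^2}{4\mu^2}+\frac1{\log(1/r)} .
\]
\end{theorem}

\begin{proof}
Write $x=x(\hat d)$ and $Z=\sum_t\rho_t\psi_t$. By \eqref{eq:score}, $\xi_t=\rho_t/\lambda_t$ is a noise, and
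\begin{equation}\label{eq:Z}
Z=\ip\xi x-\sum_t\rho_t\,\varphi(x_t/\lambda_t).
\end{equation}
We claim that
\begin{equation}\label{eq:Zbound}
|Z|+\sum_t|\rho'_t|\psi_t^2\le\Gamma R .
\end{equation}
On the event $\{\hat h_0\ge h_0^*/2\}$ we have $\hat\lambda_t/\lambda_t\ge c$. Hence $|\psi_t|\le C|x_t|$ and $\varphi(x_t/\lambda_t)\le Cx_t^2$. On this event \eqref{eq:Zbound} follows from \eqref{eq:lin} and \eqref{eq:gram}, the latter for the centered version of $|\rho_t|+|\rho'_t|$, combined with Lemma~\ref{lem:mass} and Theorem~\ref{thm:cons}(i). On the complement $Q(\hat d)\ge cn$. This has probability at most $C_q(R/n)^q$ for every $q$, which is smaller than any power of $1/n$. By \eqref{eq:crude}, every moment of the left side of \eqref{eq:Zbound} grows at most polynomially in $n$. The claim follows.

Lemma~\ref{lem:stein} now gives $\ee(Z-\hat s)^2\le CR+\ee\hat s$. Thus $\|\hat s\|_2\le CR+(CR+\|\hat s\|_2)^{1/2}$, which proves $\ee\hat s^2\le CR^2$. It also shows that $\hat s=Z+O_P(\sqrt R)$.

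Assume Condition~\ref{c:sharp}. The last sum in \eqref{eq:Z} is $o_P(R)$, by Lemma~\ref{lem:taylor} with $w=0$. So it remains to evaluate $\ip\xi x$. For this we use that the bound \eqref{eq:upper} holds for every regular noise, and is attained at $\hat d$ for the noise $e$. For a fixed small $\eps$ of either sign, $e+\eps\xi$ is a regular noise. By \eqref{eq:score} its mean variance is $\kappa+2\eps\omega+O(\eps^2)$. Proposition~\ref{prop:upper} and \eqref{eq:tight} give
\[
\frac\kappa\omega K+\eps\ip\xi x\le\Big(1+\frac{\eps\omega}\kappa+C\eps^2\Big)\frac\kappa\omega K+o_P(K).
\]
Taking both signs of $\eps$, we obtain $|\ip\xi x-K|\le C|\eps|K+o_P(K)$. As $\eps$ is arbitrary, $\hat s/K\to1$ in probability. The ratio is bounded in $L^2$, so it also converges in mean. The last statement follows from Example~\ref{ex:geo}.
\end{proof}

\begin{example}
Under the polynomial decay of Example~\ref{ex:pow}, $\hat s\sim2k_\theta\log n$. The fit then has about $2\log n$ nonzero coefficients for each true coefficient above the threshold. At the other extreme, for a finite impulse response and inputs uniform on $[a,b]$,
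\[
\hat s\sim\frac1{12}\Big(\frac{b-a}{b+a}\Big)^2\log^2n ,
\]
whatever the system and the noise level.
\end{example}

\begin{thebibliography}{99}

\bibitem{bz} P.~C. Bellec and C.-H. Zhang, ``Second order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, 2021. Equation number as in arXiv:1811.04121.

\bibitem{bt} B. Bercu and A. Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, 2008.

\bibitem{chat} S. Chatterjee, ``A simple invariance theorem,'' preprint, 2005.

\bibitem{fs15} L. Finesso and P. Spreij, ``Approximation of nonnegative systems by finite impulse response convolutions,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~8, 2015; arXiv:1306.0914.

\bibitem{fs19} L. Finesso and P. Spreij, ``Approximation of nonnegative systems by moving averages of fixed order,'' \emph{Automatica}, vol.~107, pp.~1--8, 2019.

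\bibitem{gold} A. Goldenshluger, ``Nonparametric estimation of transfer functions: rates of convergence and adaptation,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, 1998.

\bibitem{han} Q. Han, ``Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions,'' arXiv:2201.08435.

\bibitem{hsw} Y. Han, Y. Shen and Y. Wu, ``Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions,'' arXiv:2610.40566.

\bibitem{ks} M. Khosravi and R.~S. Smith, ``Regularized identification with internal positivity side-information,'' arXiv:2111.00407.

\bibitem{mein} N. Meinshausen, ``Sign-constrained least squares estimation for high-dimensional regression,'' \emph{Electron. J. Stat.}, vol.~7, 2013.

\bibitem{mw} M. Meyer and M. Woodroofe, ``On the degrees of freedom in shape-restricted regression,'' \emph{Ann. Statist.}, vol.~28, 2000.

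\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Self-regularizing property of nonparametric maximum likelihood estimator in mixture models,'' preprint, 2020.

\bibitem{sh} M. Slawski and M. Hein, ``Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization,'' \emph{Electron. J. Stat.}, vol.~7, 2013.

\bibitem{zhao} R. Zhao, ``Non-asymptotic convergence analysis of the multiplicative gradient algorithm for the log-optimal investment problems,'' preprint, 2021.

\end{thebibliography}

\end{document}
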